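\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\rk}{\mathrm{rk}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\ty}{\mathsf{t}}

\begin{document}

\title{Tower Heights for Parameterized Satisfiability in Normal Modal Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Satisfiability in the modal logic K is fixed-parameter tractable in the number of variables $v$ and the modal depth $d$, but Achilleos, Lampis and Mitsou showed that the parameter dependence is a tower of exponentials unless P=NP. We study the height of this tower in arbitrary logics. To every consistent normal modal logic with finitely many unary modalities, and every $d$, we assign an integer rank $r\le d$. We prove that the number of depth-$d$ types is $\exp_{r+1}(\Theta(v))$, where $\exp_h$ is the $h$-fold exponential, so no intermediate growth rate occurs. If the depth-$d$ fragment is in EXPTIME, it can be decided in time $\exp_{r+1}(O(v))\cdot\poly(|\phi|)$. For $r\ge1$ this is optimal up to the constant in $O(v)$, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. When $d$ is also a parameter, and assuming $\mathrm{NP}\not\subseteq\textrm{io-P}$, a logic has an FPT algorithm with elementary parameter dependence exactly when it is decidable in elementary time and has elementarily many types. For frame classes defined by a universal first-order sentence the rank is computable. The main tool is an iterated form of the Sauer--Shelah lemma.
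\end{abstract}

\section{Introduction}

This paper asks what determines the cost of modal satisfiability for formulae with few variables and small modal depth. We treat the question for all normal modal logics together, without assuming that they are transitive, Kripke complete or finitely axiomatizable.

The classical complexity of satisfiability depends strongly on the logic. The problem is PSPACE-complete for K, T and S4 and NP-complete for S5 \cite{Lad}. Hemaspaandra and Schnoor classified a large family of logics given by Horn conditions on frames \cite{HS}. For general universal conditions one cannot even decide whether the resulting logic is decidable \cite{Mich}.

Halpern observed that satisfiability becomes easy once both the number of variables $v$ and the modal depth $d$ are fixed \cite{Hal}. Achilleos, Lampis and Mitsou \cite{ALM} examined the hidden constant for K. They proved that unless P=NP it must be a tower of exponentials of height about $d$, even for one variable, and they proposed extending their study to other logics such as S4. Later parameterized results concern particular families of logics, with treewidth \cite{Pra} or depth alone \cite{Gas} as the parameter.

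A similar tower arises in first-order model checking on trees \cite{FG}. There, Gajarsk\'y, Pilipczuk, Soko{\l}owski, Stamoulis and Toru\'nczyk \cite{GPSST} have almost completely characterized the subgraph-closed classes on which it can be avoided. Their obstructions are subdivided trees, measured by a parameter called tree rank. This is the closest precedent we know for the classification given here, and it suggested our terminology.

\textit{\textbf{Our contribution}}
We define the \emph{rank} $\rk_L(d)\in\{0,\dots,d\}$ of a logic $L$ at depth $d$ by the satisfiability of explicit formulae, and we show that it governs the height of the tower.

The first result is an unconditional gap theorem. If $r=\rk_L(d)$, then the number of depth-$d$ types in $v$ variables that are consistent with $L$ is $\exp_{r+1}(\Theta(v))$ (Theorem~\ref{thm:gap}). So although there are continuum many logics, at depth $d$ there are only $d+1$ growth rates of this kind. No logic has, for example, $2^{\Theta(v^2)}$ or $2^{2^{\Theta(v\log v)}}$ types of a given depth.

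The same expression describes the running time (Theorem~\ref{thm:time}). If the depth-$d$ fragment of $L$ is in EXPTIME, it can be decided in time $\exp_{r+1}(O(v))\cdot\poly(|\phi|)$. For any logic with $r\ge1$, the constant in $O(v)$ cannot be made arbitrarily small unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. We do not use the Exponential Time Hypothesis. The recently reported algorithms for 3-SAT discussed in \cite{KPSXZ} have running time bounds of the form $2^{n^{1-o(1)}}$ and do not contradict our assumption.

We then let $d$ vary. Assuming $\mathrm{NP}\not\subseteq\textrm{io-P}$, satisfiability in $L$ has a kernel of size elementary in $v+d$ if and only if $L$ has elementarily many types. For logics decidable in elementary time, this is also the condition for an FPT algorithm with elementary parameter dependence (Theorem~\ref{thm:elem}). Finally, for the logic of the frames satisfying a universal first-order sentence, we show how to compute the rank, even if the logic is undecidable (Theorem~\ref{thm:comp}).

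All of this rests on one combinatorial statement, Theorem~\ref{thm:structure}. It says that a very large set of types must contain iterated power sets, joined to one another by matchings, co-matchings and half-graphs. Trees alone do not explain the tower: we give a logic in NP, with models of polynomial size, whose rank is at least $d/2$.

Unlike the lower bound of \cite{ALM} for K, our lower bounds let $v$ grow. At fixed depth this is necessary, since with $v$ also fixed there are only finitely many types.

\textit{\textbf{Notation}}
We fix $m\ge1$ modalities $\Diamond_1,\dots,\Diamond_m$ with duals $\Box_a$, and write $[n]=\{1,\dots,n\}$. A \emph{logic} is a consistent normal modal logic in this language; in particular it is closed under substitution. A formula $\phi$ is \emph{$L$-satisfiable} if $\neg\phi\notin L$. A \emph{model of $L$} is a Kripke structure in which all formulae of $L$ hold at all states. By the canonical model theorem \cite{BRV}, $\phi$ is $L$-satisfiable iff it holds at some state of a model of $L$. By closure under substitution, if we reinterpret the variables of a model of $L$ by sets definable in it, we again get a model of $L$.

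Let $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$. We call a function \emph{elementary} if it is bounded by some $\exp_h$ of the sum of its arguments. For integers $h,e\ge1$ and real $x\ge1$ we have
\begin{equation}\label{eq:power}
\exp_h(x)^e\le\exp_h(ex).
\end{equation}
This is an equality for $h=1$, and the induction step uses $ey\le y^e$ for $y\ge2$. We put $\mathrm{SUBEXP}=\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$. The class io-P consists of the languages that agree with a language in P on infinitely many input lengths.

We use the standard normal forms \cite{Fine}. Fix $v\ge1$ variables. A \emph{$0$-type} is a truth assignment to them. An \emph{$(i+1)$-type} is a tuple $\ty=(\pi,S_1,\dots,S_m)$, where $\pi$ is a $0$-type and each $S_a$ is a set of $i$-types. Let $\chi_\pi$ be the conjunction of literals describing $\pi$, and let
\[
\chi_\ty=\chi_\pi\land\bigwedge_{a\in[m]}\Big(\bigwedge_{\ty'\in S_a}\Diamond_a\chi_{\ty'}\land\Box_a\bigvee_{\ty'\in S_a}\chi_{\ty'}\Big).
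\]
Every state satisfies $\chi_\ty$ for exactly one $i$-type $\ty$. This type determines the truth of all formulae of depth at most $i$ in the given variables.

Let $T_i$ be the set of $i$-types $\ty$ for which $\chi_\ty$ is $L$-satisfiable. For $d\ge1$ put $N_L(v,d)=|T_d|$; this is nondecreasing in both arguments. Let $\Delta_L(v,d)$ be the largest size of a set $S_a$ in a type from $T_1\cup\dots\cup T_d$.

Call a type \emph{$D$-bounded} if all the sets $S_a$ occurring in it, at any level of nesting, have at most $D$ elements. The number $b_i$ of $D$-bounded $i$-types satisfies $b_0=2^v$ and $b_{i+1}\le2^v(b_i+1)^{mD}$, which gives $b_i<2^{(v+1)(mD+2)^i}$ by induction. The sets $S_a$ of a type in $T_{i+1}$ are subsets of $T_i$, so all types in $T_d$ are $\Delta_L(v,d)$-bounded. Hence
\begin{equation}\label{eq:count}
\Delta_L(v,d)\le N_L(v,d)\le 2^{(v+1)(m\Delta_L(v,d)+2)^d}.
\end{equation}

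\section{Layered Graphs}\label{sec:graphs}

In this section we find the configurations that must be present below any large set of types. The argument uses no logic, so we state it for graphs.

\begin{definition}
A \emph{layered graph} has finite disjoint layers $V_0,\dots,V_d$ of coloured vertices and, for each $a\in[m]$, edges $x\to_a y$, each leading from some $V_{i+1}$ to $V_i$. It is \emph{reduced} if any two vertices of the same layer differ in colour or, for some $a$, in their sets of $a$-successors.
\end{definition}

The sets $T_0,\dots,T_d$ form a reduced layered graph with $2^v$ colours, in which $(\pi,S_1,\dots,S_m)$ has colour $\pi$ and set of $a$-successors $S_a$. We call it the \emph{type graph}.

\begin{definition}
A \emph{template} $H$ of height $h$ consists of finite, nonempty, linearly ordered sets $X_0,\dots,X_h$, called its sorts, and relations $E_j\subseteq X_j\times X_{j-1}$ for $j\in[h]$. Its size is $\sum_j|X_j|$.

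A \emph{pattern} is a possibly empty word $w=w_1\dots w_\ell$ over the alphabet $[m]\times\{=,\ne,\le,\ge,*\}$. Let $j(i)$ be the number of stars in $w_1\dots w_i$. If $j(\ell)=h$, a \emph{$w$-copy} of $H$ in a layered graph is a sequence of injections $f_i:X_{j(i)}\to V_{i_0+i}$, for $0\le i\le\ell$ and some $i_0$, such that whenever $w_i=(a,\rho)$,
\[
f_i(x)\to_a f_{i-1}(y)\quad\Longleftrightarrow\quad x\mathrel{\rho}y .
\]
Here and below, a star in position $i$ is read as $E_{j(i)}$. The image of $f_\ell$ is the \emph{top} of the copy.
\end{definition}

Thus a copy reproduces the relations $E_j$ exactly, and between two of them it passes a sort upwards through matchings, co-matchings and half-graphs. A copy of $H$ restricts to a copy of any induced subtemplate. We form disjoint unions of templates sort by sort, concatenating the orders.

\begin{theorem}\label{thm:structure}
There are elementary functions $C_h(d,s)\ge1$, for $h\ge1$, with the following property. Put
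\[
F_0(v,d,s)=s,\qquad F_h(v,d,s)=\exp_h\big(C_h(d,s)\cdot v\big)\quad(h\ge1).
\]
Let $G$ be a reduced layered graph with layers $V_0,\dots,V_d$ and at most $2^v$ colours, where $v\ge1$. Let $A$ be a subset of one layer with $|A|\ge F_h(v,d,s)$. Then every template of height $h$ and size at most $s$ has a $w$-copy with top contained in $A$, for some pattern $w$.
\end{theorem}

For two adjacent layers, the unavoidability of matchings, co-matchings and half-graphs is a theorem of Ding, Oporowski, Oxley and Vertigan \cite{DOOV}. Applying it layer by layer would lose at least one logarithm each time, whereas we need a tower whose height is exactly $h$, whatever $d$ is. To achieve this we first pass to minimal separating sets, in the spirit of Bondy \cite{Bondy}. The pairs $y^\pm$ that we obtain are close to the switch matrices used by Hons \cite{Hons} for two layers.

Fix $G$ and $A\subseteq V_p$. Say that $B\subseteq V_i$ \emph{separates} a subset of $V_{i+1}$ if any two vertices of that subset differ in colour or, for some $a$, in their $a$-successors within $B$. As $G$ is reduced, $V_i$ separates every subset of $V_{i+1}$. Put $A_p=A$, and for $i=p-1,\dots,0$ choose an inclusion-minimal set $A_i\subseteq V_i$ that separates $A_{i+1}$.

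By minimality, for each $y\in A_i$ with $i<p$ we can fix vertices $y^+,y^-\in A_{i+1}$ and an index $a(y)$ such that
\begin{itemize}
\item $y^+$ and $y^-$ have the same $a$-successors in $A_i\setminus\{y\}$ for every $a$;
\item $y^+\to_{a(y)}y$ holds and $y^-\to_{a(y)}y$ does not.
\end{itemize}

\begin{lemma}\label{lem:shatter}
Let $t\ge1$ and suppose that $|A|>2^{v(2mt)^d}$. Then there are $i<p$, $a\in[m]$ and a set $B\subseteq A_i$ of size $t$ such that every subset of $B$ equals $\{y\in B\mid x\to_a y\}$ for some $x\in A_{i+1}$.
\end{lemma}

\begin{proof}
Suppose not. By the Sauer--Shelah lemma \cite{Sauer,Shelah}, a family of subsets of an $n$-element set that shatters no $t$-element set has at most $\sum_{j<t}\binom nj\le(n+1)^{t-1}$ members. Put $c=2^v$. Since $A_i$ separates $A_{i+1}$,
\[
|A_{i+1}|\le c\,(|A_i|+1)^{m(t-1)}.
\]
We have $|A_0|\le c$. If $|A_i|\le c^{(2mt)^i}$, then $|A_i|+1\le c^{2(2mt)^i}$, and so
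\[
|A_{i+1}|\le c^{1+2m(t-1)(2mt)^i}\le c^{(2mt)^{i+1}}.
\]
Hence $|A|\le c^{(2mt)^d}$, a contradiction. \qed
\end{proof}

The next lemma carries vertices from any $A_q$ all the way up to $A$ with a single application of Ramsey's theorem. Put $K=(4m^2)^{2^d}$ and $M=K^{K(s+2)}$. Every colouring of the pairs from $[M]$ with $K$ colours has a homogeneous set of size $s+2$.

\begin{lemma}\label{lem:lift}
Let $z_1,\dots,z_M$ be distinct vertices of $A_q$, where $q\le p$, and let $1\le n\le s$. There are indices $k_1<\dots<k_n$, a pattern $u$ without stars, and a $u$-copy of the height-$0$ template $[n]$ whose first map is $j\mapsto z_{k_j}$ and whose top is contained in $A$.
\end{lemma}

\begin{proof}
For a string $\sigma$ of at most $p-q$ signs, let $z_k^\sigma\in A_{q+|\sigma|}$ be obtained from $z_k$ by applying the maps $y\mapsto y^\pm$ in the order given by $\sigma$. Colour a pair $k<k'$ as follows. For every $\sigma$ with $|\sigma|<p-q$, put $y=z_k^\sigma$ and $y'=z_{k'}^\sigma$, and record
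\[
a(y),\quad a(y'),\quad\text{whether }y^+\to_{a(y)}y',\quad\text{whether }(y')^+\to_{a(y')}y .
\]
This uses at most $K$ colours. Take a homogeneous set of size $s+2\ge3$. For each $\sigma$, the value $a(z_k^\sigma)$ is the same for all its members $k$ except possibly the last, and also for all except possibly the first. It is therefore constant on the set. Let $k_1<\dots<k_n$ be any $n$ members.

We now choose $\sigma$ one sign at a time, keeping the vertices $y_j=z_{k_j}^\sigma$ distinct. They are distinct for the empty string. Suppose $|\sigma|<p-q$, and let $a$ be the common value of $a(y_j)$. By homogeneity, the truth value of $y_j^+\to_a y_{j'}$ is a constant $\alpha$ for $j<j'$ and a constant $\beta$ for $j>j'$. Since $y_{j'}\ne y_j$ in both cases, the same values hold with $y_j^-$ in place of $y_j^+$.

If $\alpha=\beta=1$ we append the sign $-$, and then $y_j^-\to_a y_{j'}$ iff $j\ne j'$. Otherwise we append $+$. Then $y_j^+\to_a y_{j'}$ is equivalent to $j=j'$, $j\le j'$ or $j\ge j'$, according as $(\alpha,\beta)$ is $(0,0)$, $(1,0)$ or $(0,1)$. This gives the next letter of $u$. In all four cases the new vertices have different sets of $a$-successors, so they are distinct. After $p-q$ steps they lie in $A$. \qed
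\end{proof}

\begin{proof}[of Theorem~\ref{thm:structure}]
We use induction on $h$. For $h=0$ take the empty pattern and any injection of $X_0$ into $A$.

Let $H$ have height $h\ge1$ and top sort $X_h=\{x_1<\dots<x_n\}$, and let $H^-$ be $H$ without this sort. We cannot predict which indices Lemma~\ref{lem:lift} will select, so we prepare for all possibilities. Let $H'$ be the disjoint union of isomorphic copies $H^I$ of $H^-$, one for each $n$-element set $I\subseteq[M]$, with $M$ further elements $e_1,\dots,e_M$, incident to no edges, added to its top sort. Write $y^I$ for the element of $H^I$ corresponding to $y$. The template $H'$ has height $h-1$ and size at most $s'=sM^s+M$.

Put $t=F_{h-1}(v,d,s')$. We choose an integer $C_h(d,s)$ so that
\begin{equation}\label{eq:threshold}
F_h(v,d,s)>2^{v(2mt)^d}.
\end{equation}
For $h=1$ we have $t=s'$, and we take $C_1(d,s)=(2ms')^d+1$. For $h\ge2$ we have $t\ge2^v$, so $v<t$ and $2m\le t^m$. With $e=(m+1)d+1$, inequality \eqref{eq:power} gives
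\[
v(2mt)^d<t^e\le\exp_{h-1}\big(e\,C_{h-1}(d,s')\,v\big),
\]
and we take $C_h(d,s)=e\,C_{h-1}(d,s')$. In both cases $C_h$ is elementary and does not depend on $v$.

By \eqref{eq:threshold}, Lemma~\ref{lem:shatter} provides $i$, $a$ and $B\subseteq A_i$ with $|B|=t$. By the induction hypothesis, applied to $G$ and $B$, there is a $w'$-copy of $H'$ with top in $B$. Let $f$ be its last map. For each $k\in[M]$ choose $z_k\in A_{i+1}$ whose $a$-successors in $B$ are exactly the following:
\begin{itemize}
\item the vertex $f(e_k)$;
\item for every $I$ containing $k$, say as its $j$-th smallest element, the vertices $f(y^I)$ with $x_j\mathrel{E_h}y$.
\end{itemize}
The vertices $f(e_k)$ ensure that the $z_k$ are distinct. Lemma~\ref{lem:lift} now gives a set $I=\{k_1<\dots<k_n\}$ and a pattern $u$. By construction, $z_{k_j}\to_a f(y^I)$ iff $x_j\mathrel{E_h}y$. So the restriction of the $w'$-copy to $H^I$, followed by the $u$-copy, is a copy of $H$ with pattern $w'(a,*)u$ and with top in $A$. \qed
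\end{proof}

\section{Rank}\label{sec:rank}

In this section we describe copies of templates by modal formulae and use these formulae to define the rank. We first transfer copies from the type graph to Kripke structures.

For $r,d\ge1$, let $\WW(r,d)$ be the set of pairs $(w,a)$ in which $a\in[m]$ and $w$ is a pattern of length at most $d-1$ with exactly $r-1$ stars. This set has at most $(5m)^d$ elements, and it is empty if $r>d$.

\begin{definition}
Let $H$ have height $r-1$, and let $(w,a)\in\WW(r,d)$ with $|w|=\ell$. A \emph{$(w,a)$-realization} of $H$ in a frame consists of a state $o$ and sets of states $P_{i,x}$, for $0\le i\le\ell$ and $x\in X_{j(i)}$, such that:
\begin{enumerate}
\item for each fixed $i$, the sets $P_{i,x}$ are pairwise disjoint;
\item if $w_i=(b,\rho)$, then a state of $P_{i,x}$ has a $b$-successor in $P_{i-1,y}$ iff $x\mathrel{\rho}y$;
\item the state $o$ has an $a$-successor in every $P_{\ell,x}$.
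\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:realize}
Let $H$ have height $r-1$ and size at most $s$, and suppose that $\Delta_L(v,d)\ge F_{r-1}(v,d,s)$. Then there are an $L$-satisfiable formula $\chi$ and a pair $(w,a)\in\WW(r,d)$ such that every Kripke structure in which $\chi$ holds somewhere contains a $(w,a)$-realization of $H$ by definable sets.
\end{lemma}

\begin{proof}
Take a type $\ty\in T_1\cup\dots\cup T_d$ and an index $a$ with $|S_a|\ge F_{r-1}(v,d,s)$. Theorem~\ref{thm:structure} gives a $w$-copy $(f_i)$ of $H$ in the type graph with top in $S_a$. Since $S_a$ lies in one of $T_0,\dots,T_{d-1}$, we have $|w|\le d-1$. Put $\chi=\chi_\ty$, let $o$ be a state satisfying $\chi$, and let $P_{i,x}$ be the set defined by $\chi_{f_i(x)}$. Condition~1 holds because $f_i$ is injective. Conditions~2 and~3 hold because the type of a state lists exactly the types of its successors. \qed
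\end{proof}

Next we choose a template whose elements have short names. As in \cite{FG,ALM}, a number is described by the positions of its binary digits, and these positions are described in the same way. Let $\lambda(n)=\max\{1,\lceil\log_2n\rceil\}$ and let $\lambda^j$ be the $j$-th iterate of $\lambda$. The template $H_{r,n}$ has height $r-1$, sorts $X_j=\{0,\dots,\lambda^{r-1-j}(n)-1\}$, and $x\mathrel{E_j}y$ iff bit number $y$ of $x$ is $1$. Its size is at most $rn$, its top sort has $n$ elements, and for $j\ge1$ distinct elements of $X_j$ have distinct sets of $E_j$-neighbours.

Given $(w,a)\in\WW(r,d)$ with $|w|=\ell$, we define formulae $\nu_{i,x}$ for $x\in X_{j(i)}$. They use variables $q_0,\dots,q_\ell$ and $p_c$ for $0\le c<\lambda^r(n)$. The formula $\nu_{0,x}$ is the conjunction of $q_0$ with the literals over the $p_c$ that spell out $x$ in binary. For $w_i=(b,\rho)$, write $\delta_y$ for $\Diamond_b\nu_{i-1,y}$, and put $\delta_y=\bot$ if $y\notin X_{j(i-1)}$. Then
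\[
\nu_{i,x}=q_i\land
\begin{cases}
\delta_x & \text{if $\rho$ is $=$},\\
\neg\delta_x & \text{if $\rho$ is $\ne$},\\
\delta_x\land\neg\delta_{x-1} & \text{if $\rho$ is $\le$},\\
\delta_x\land\neg\delta_{x+1} & \text{if $\rho$ is $\ge$},\\
\bigwedge_{y:\,xE_{j(i)}y}\delta_y\land\bigwedge_{y:\,\neg(xE_{j(i)}y)}\neg\delta_y\quad & \text{if $\rho$ is $*$},
\end{cases}
\]
where in the last line $y$ ranges over $X_{j(i-1)}$. For $0\le x<n$ write $\nu^w_x=\nu_{\ell,x}$, and set
\[
\RR(r,d,n)=\bigvee_{(w,a)\in\WW(r,d)}\Big(\bigwedge_{x}\Diamond_a\nu^w_x\land\bigwedge_{x\ne x'}\Box_a\neg(\nu^w_x\land\nu^w_{x'})\Big).
\]

\begin{definition}
The \emph{rank} $\rk_L(d)$ is the largest $r\ge1$ such that $\RR(r,d,n)$ is $L$-satisfiable for all $n\ge1$. If there is no such $r$, the rank is $0$.
\end{definition}

An empty disjunction is false, so $\rk_L(d)\le d$. The next two lemmas show what follows when $\RR(r,d,n)$ is unsatisfiable and when it is satisfiable.

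\begin{lemma}\label{lem:upper}
If a frame contains a $(w,a)$-realization of $H_{r,n}$ with $(w,a)\in\WW(r,d)$, then $\RR(r,d,n)$ is satisfiable in that frame. If $\RR(r,d,n)$ is not $L$-satisfiable, then $\Delta_L(v,d)<F_{r-1}(v,d,rn)$ for all $v\ge1$.
\end{lemma}

\begin{proof}
Interpret $q_i$ as $\bigcup_xP_{i,x}$, and $p_c$ as the union of those $P_{0,x}$ for which bit $c$ of $x$ is $1$. We claim that $\nu_{i,x}$ defines $P_{i,x}$. This is clear for $i=0$. For $i>0$, a state satisfying $q_i$ lies in exactly one set $P_{i,x'}$, and by induction it satisfies $\delta_y$ iff $x'\mathrel{\rho}y$. In each of the five cases it therefore satisfies $\nu_{i,x}$ iff $x'=x$. By conditions~1 and~3, the disjunct for $(w,a)$ holds at $o$.

For the second statement, suppose that $\Delta_L(v,d)\ge F_{r-1}(v,d,rn)$. By Lemma~\ref{lem:realize}, some model of $L$ contains a realization of $H_{r,n}$ by definable sets. The interpretation above then uses only definable sets, so it yields a model of $L$ in which $\RR(r,d,n)$ holds at $o$. \qed
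\end{proof}

For a propositional formula $\psi$ with variables among $z_0,\dots,z_{n-1}$, define
\[
\psi^\circ=\bigvee_{(w,a)\in\WW(r,d)}\psi\big[z_x:=\Diamond_a(y\land\nu^w_x)\text{ for all }x\big],
\]
where $y$ is one new variable. This translation depends on $r$, $d$ and $n$, but not on the logic.

\begin{lemma}\label{lem:lower}
Let $k\ge1$ and $n\le\exp_r(k)$. The formula $\psi^\circ$ has at most $k+d+1$ variables and depth at most $d$. For fixed $r$ it can be built in time $2^{O(d)}\poly(n+|\psi|)$. If $\RR(r,d,n)$ is $L$-satisfiable, then
\begin{enumerate}
\item $\psi$ is satisfiable iff $\psi^\circ$ is $L$-satisfiable;
\item $N_L(k+d+1,d)\ge2^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Besides $y$, we use at most $d$ variables $q_i$ and $\lambda^r(n)\le k$ variables $p_c$. The depth of $\nu^w_x$ is at most $d-1$. In its construction each of the $r-1$ stars multiplies the length by $O(\lambda(n))$, and each other letter by a constant. This gives the time bound.

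Suppose that the disjunct of $\RR(r,d,n)$ for $(w,a)$ holds at a state $o$ of a model of $L$. Given $S\subseteq\{0,\dots,n-1\}$, reinterpret $y$ as the set defined by $\bigvee_{x\in S}\nu^w_x$. Each $\nu^w_x$ holds at some $a$-successor of $o$, and no two hold at the same one. Therefore $\Diamond_a(y\land\nu^w_x)$ holds at $o$ iff $x\in S$.

So all $2^n$ combinations of truth values of these $n$ formulae are $L$-satisfiable. This proves (2) and the forward direction of (1). Conversely, each disjunct of $\psi^\circ$ is a substitution instance of $\psi$, so it is false everywhere if $\psi$ is unsatisfiable. \qed
\end{proof}

\begin{theorem}\label{thm:gap}
Let $L$ be a logic, let $d\ge1$ and let $r=\rk_L(d)$. There is a constant $C$, depending on $L$ and $d$, such that for all $v\ge d+2$,
\[
\exp_{r+1}(v-d-1)\le N_L(v,d)\le\exp_{r+1}(Cv).
\]
Moreover, $\Delta_L(v,d)$ is at most $\exp_r(O(v))$ if $r\ge1$, and is bounded if $r=0$.
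\end{theorem}

\begin{proof}
By the definition of rank, $\RR(r+1,d,n)$ is not $L$-satisfiable for some $n$. Lemma~\ref{lem:upper} gives $\Delta_L(v,d)<F_r(v,d,(r+1)n)$ for all $v$, which is the last assertion. The upper bound on $N_L$ follows from \eqref{eq:count} and \eqref{eq:power}.

For $r\ge1$ the lower bound is Lemma~\ref{lem:lower}(2) with $k=v-d-1$ and $n=\exp_r(k)$. For $r=0$, note that all $2^v$ truth assignments are $L$-satisfiable, because $L$ is consistent and closed under substitution. \qed
\end{proof}

A logic has \emph{finite modal depth} if, for some $d$, every formula is equivalent in it to one of depth at most $d$. Shehtman proved this for all locally tabular extensions of K4, that is, for those with finitely many inequivalent formulae in each finite set of variables \cite{Sheh}; see also \cite{Shap}. For such logics we obtain a gap theorem for the sizes of free algebras.

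\begin{corollary}
If $L$ has finite modal depth, then the number of $L$-inequivalent formulae in $v$ variables is $\exp_h(\Theta(v))$ for some integer $h\ge2$.
\end{corollary}

\begin{proof}
The equivalent formula of depth at most $d$ needs no new variables, since these can be replaced by $\bot$. So the number in question is $2^{N_L(v,d)}$. \qed
\end{proof}

\section{Fixed Depth}\label{sec:fixed}

We now show that the rank also gives the dependence of the running time on $v$. The upper bound needs an assumption on $L$, since a logic may be undecidable. The lower bounds hold for all logics of positive rank.

\begin{theorem}\label{thm:time}
Let $L$ be a logic, let $d\ge1$ and let $r=\rk_L(d)$. Consider $L$-satisfiability for formulae $\phi$ of depth at most $d$, and let $v$ be the number of variables of $\phi$.
\begin{enumerate}
\item If this problem is in EXPTIME, or if $r=0$, then it can be solved in time $\exp_{r+1}(O(v))\cdot\poly(|\phi|)$.
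\item If $r\ge1$ and $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, then for some $\varepsilon>0$ it cannot be solved in time $\exp_{r+1}(\varepsilon v)\cdot\poly(|\phi|)$.
\item If $r\ge1$ and $\mathrm{P}\ne\mathrm{NP}$, then it cannot be solved in time $\exp_r(v-d-2)\cdot\poly(|\phi|)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $D$ be the bound on $\Delta_L(v,d)$ from Theorem~\ref{thm:gap}. We list all $D$-bounded $d$-types, of which there are at most $\exp_{r+1}(O(v))$. Each such type $\ty$ unfolds into a tree with at most $(mD+1)^d$ states whose root has type $\ty$, and we evaluate $\phi$ at this root. The formula $\phi$ is $L$-satisfiable iff it is true for some listed $\ty$ with $\chi_\ty$ $L$-satisfiable. It remains to test the latter condition.

If $r\ge1$, then $\chi_\ty$ has depth at most $d$ and, by \eqref{eq:power}, length at most $\exp_r(O(v))$. The assumed algorithm tests it in time $\exp_{r+1}(O(v))$, again by \eqref{eq:power}.

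If $r=0$, the trees have bounded size. Suppose that two variables $p,p'$ agree at all states of the tree, and let $\ty'$ be obtained by forgetting $p'$. Then $\chi_\ty$ implies $\chi_{\ty'}$, and $\chi_{\ty'}$ is equivalent to $\chi_\ty[p':=p]$. So one is $L$-satisfiable iff the other is. Repeating this step and renaming variables leaves one of finitely many types, whose status we store in a table.

(2) Let $\psi$ be a propositional formula with $n$ variables, where $n$ is large, and choose $k$ with $\exp_r(k-1)<n\le\exp_r(k)$. By Lemma~\ref{lem:lower}, $\psi^\circ$ is an equivalent instance of our problem with $v\le k+d+1$, and it can be built in polynomial time.

Fix an integer $e\ge1$ and put $\varepsilon=1/(2e)$. For large $n$ we have $\varepsilon v\le(k-1)/e$, so \eqref{eq:power} gives $\exp_r(\varepsilon v)\le n^{1/e}$. An algorithm with the stated running time therefore decides $\psi$ in time $2^{n^{1/e}}\poly(|\psi|)$. If such an algorithm exists for every $e$, then $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.

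(3) In the same reduction $\exp_r(v-d-2)\le\exp_r(k-1)<n$, so $\psi$ would be decided in polynomial time. \qed
\end{proof}

The proof of (1) also shows that the upper bound holds for every logic if we allow advice depending only on $v$, namely the list $T_d$.

\section{Elementary Dependence}\label{sec:elem}

In this section both $v$ and $d$ are parameters, and we ask which logics escape the non-elementary dependence found in \cite{ALM}. The rank alone cannot answer this, because the constant in Theorem~\ref{thm:gap} may grow quickly with $d$. We use the additional fact that the functions $C_h$ of Theorem~\ref{thm:structure} are elementary.

An \emph{elementary kernel} is a polynomial-time algorithm that maps each formula to an $L$-equisatisfiable formula whose length in bits is elementary in $v+d$.

\begin{theorem}\label{thm:elem}
For a logic $L$, consider the following statements.
\begin{enumerate}
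\item[(a)] The function $N_L(v,d)$ is elementary.
\item[(b)] For some $r\ge1$, the logic $L$ contains $\neg\RR(r,k,\exp_r(k))$ for all but finitely many $k$.
\item[(c)] $L$-satisfiability has an elementary kernel.
\item[(d)] $L$-satisfiability can be solved in time $f(v+d)\cdot\poly(|\phi|)$ with $f$ elementary.
\end{enumerate}
Then (a) and (b) are equivalent, and they imply (c). If $\mathrm{NP}\not\subseteq\textrm{\upshape io-P}$, then all three are equivalent. If $\mathrm{P}\ne\mathrm{NP}$, then (c) implies that $\rk_L$ is bounded. Finally, (d) holds iff (c) holds and $L$ is decidable in elementary time.
\end{theorem}

\begin{proof}
\emph{(a) implies (b).} Let $N_L(v,d)\le\exp_r(v+d)$ with $r\ge1$. If $\RR(r,k,\exp_r(k))$ is $L$-satisfiable, then Lemma~\ref{lem:lower} gives
\[
\exp_{r+1}(k)\le N_L(2k+1,k)\le\exp_r(3k+1).
\]
Thus $2^k\le3k+1$, and so $k\le3$.

\emph{(b) implies (a).} For all large $d$ and all $v$, Lemma~\ref{lem:upper} gives
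\[
\Delta_L(v,d)<F_{r-1}(v,d,r\exp_r(d)).
\]
Since $r$ is fixed, this bound is elementary. Now apply \eqref{eq:count}, and use monotonicity for the remaining values of $d$.

\emph{(a) implies (c).} Let $D=\exp_h(v+d)$ be a bound on $N_L(v,d)$, and hence on $\Delta_L(v,d)$. In $L$, the formula $\phi$ is equivalent to the disjunction of the $\chi_\ty$ over the $D$-bounded $d$-types $\ty$ that make $\phi$ true. For a suitable constant $e$, and after renaming variables, this disjunction has length at most $\exp_e(v+d)$ and can be computed in time $\exp_e(v+d)\poly(|\phi|)$. The kernel returns $\phi$ itself if $|\phi|\le\exp_e(v+d)$. Otherwise it returns the disjunction, which then takes polynomial time.

\emph{If (c) holds and (b) fails, then $\mathrm{NP}\subseteq\textrm{\upshape io-P}$.} Let the kernel have length at most $\exp_e(v+d)$, and put $r=e+2$. Call $k\ge4$ \emph{good} if $\RR(r,k,\exp_r(k))$ is $L$-satisfiable. There are infinitely many good $k$.

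Fix any $k\ge4$, and put $n=\exp_r(k)$ and $d=k$. For a propositional formula $\psi$ over $z_0,\dots,z_{n-1}$, let $\kappa(\psi)$ be the output of the kernel on $\psi^\circ$. It can be computed in time $\poly(n+|\psi|)$, and it takes at most
\[
2^{\exp_e(3k+1)+1}\le2^{\exp_e(2^k)}=n
\]
different values. If $k$ is good, formulae with the same value of $\kappa$ are equisatisfiable.

We now use Berman's pruning argument \cite{Ber}. Start with a list containing only $\psi$. For each variable in turn, replace every formula in the list by its two restrictions, and then keep just one formula for each value of $\kappa$. At the end, accept if one of the remaining variable-free formulae is true. The list never has more than $2n$ entries, so the procedure takes time $\poly(n+|\psi|)$ for every $k\ge4$. If $k$ is good, each step preserves whether the list contains a satisfiable formula, so the answer is correct.

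Take any language in NP and a reduction to propositional satisfiability whose outputs on inputs of length $\ell$ have length at most $g(\ell)$, where $g$ is an increasing polynomial. For large $\ell$, the interval $[g(\ell),g(\ell+1))$ contains at most one number of the form $\exp_r(k)$. If it contains one, run the procedure with this $k$; otherwise reject. This takes polynomial time, and each large good $k$ gives a length on which all answers are correct.

\emph{If (c) holds and $\rk_L$ is unbounded, then P=NP.} With $e$ as before, fix $d$ such that $r=\rk_L(d)\ge e+2$. Given $\psi$ with $n$ variables, choose $k$ with $\exp_r(k-1)<n\le\exp_r(k)$, and define $\kappa$ using these $r,d,n$. For large $n$ it takes at most $2^{\exp_e(k+2d+1)+1}\le\exp_r(k-1)<n$ values. The pruning procedure runs in polynomial time and is now correct for every $n$.

\emph{The statement about (d).} An elementary kernel followed by an elementary decision procedure gives (d). Conversely, suppose (d) holds with $f=\exp_e$. Then $L$ is decidable in elementary time, because $v+d\le|\phi|$. To get a kernel, return $\phi$ if $|\phi|\le f(v+d)$, and otherwise solve the instance in polynomial time and return $\top$ or $\bot$. \qed
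\end{proof}

\section{Frame Conditions}\label{sec:frames}

To apply our theorems to a particular logic one needs to know its rank. In this section we give an algorithm for logics defined by universal conditions, such as reflexivity, symmetry or transitivity, and then work out some examples.

Let $H$ have height $r-1$ and let $(w,a)\in\WW(r,d)$ with $|w|=\ell$. A \emph{walk} is either the empty tuple or a tuple $(x_\ell,\dots,x_i)$ such that $x_k\in X_{j(k)}$ for all $k$, and $x_k\mathrel{\rho}x_{k-1}$ whenever $i<k\le\ell$ and $w_k=(b,\rho)$. We say that this walk \emph{ends in} $(i,x_i)$. The walks form a tree. The empty walk has $a$-edges to its one-step extensions, and a walk ending in $(i,x)$, where $w_i=(b,\rho)$, has $b$-edges to its one-step extensions. Letting $P_{i,x}$ be the set of walks ending in $(i,x)$ gives a realization of $H$ in this tree.

We will use the Ne\v{s}et\v{r}il--R\"odl theorem \cite{NR} in the following form. For every finite linearly ordered structure $H$ in a finite relational signature and all numbers $q,K$, there is a finite linearly ordered structure $H^*$ with this property: whenever the subsets of $H^*$ of size at most $q$ are coloured with $K$ colours, there is an induced substructure isomorphic to $H$ within which isomorphic subsets have the same colour. The method of deriving decidability from such a statement goes back to Ramsey \cite{Ram}; see also \cite{BPT}.

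\begin{theorem}\label{thm:comp}
There is an algorithm which, given a satisfiable universal first-order sentence $\Phi$ about frames (equality is allowed) and a number $d\ge1$, computes $\rk_L(d)$ for the logic $L$ of all frames satisfying $\Phi$.
\end{theorem}

\begin{proof}
Let $1\le r\le d$. We first claim that $\rk_L(d)\ge r$ iff there is a pair $(w,a)\in\WW(r,d)$ with the following property:
\begin{quote}
$(\dagger)$ every template of height $r-1$ has a $(w,a)$-realization in some frame satisfying $\Phi$.
\end{quote}
If there is such a pair, the rank is at least $r$ by Lemma~\ref{lem:upper}. Otherwise, choose for each pair a template with no such realization, and let $H$ be their disjoint union. Realizations restrict to induced subtemplates, so $H$ has none for any pair. Every $L$-satisfiable formula is satisfiable in a frame for $\Phi$, so Lemma~\ref{lem:realize} gives $\Delta_L(v,d)<F_{r-1}(v,d,s)$ for all $v$, where $s$ is the size of $H$. By \eqref{eq:count} we get $N_L(v,d)\le\exp_r(O(v))$, and Theorem~\ref{thm:gap} shows that $\rk_L(d)<r$.

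It remains to decide $(\dagger)$ for a given pair. From a realization of $H$ we can pick one state for each walk: $o$ for the empty walk, and for an extension ending in $(i,x)$ a suitable successor in $P_{i,x}$. Since $\Phi$ is universal, the picked states induce a frame satisfying $\Phi$. Pulling back equality and accessibility, we get an equivalence relation $\sim$ on walks and relations $R_1,\dots,R_m$ compatible with it, such that:
\begin{itemize}
\item the quotient frame satisfies $\Phi$;
\item each $R_b$ contains the $b$-edges of the tree of walks;
\item if walks ending in $(i,x)$ and $(i,y)$ are equivalent, then $x=y$;
\item if $w_i=(b,\rho)$ and a walk ending in $(i,x)$ is $R_b$-related to one ending in $(i-1,y)$, then $x\mathrel{\rho}y$.
\end{itemize}
Conversely, given such relations, the quotient frame contains a realization.

View a template as an ordered structure with sort predicates and edge relations, where $X_0<X_1<\cdots$. Walks are tuples of bounded length defined by quantifier-free conditions. So we can compute a universal sentence $\Psi$, with finitely many new relation symbols, such that $H$ has a realization in a frame for $\Phi$ iff some expansion of $H$ satisfies $\Psi$.

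Call a choice of quantifier-free definitions for the new symbols a \emph{rule}. Up to equivalence there are finitely many rules, and we can list them. We claim that $(\dagger)$ holds iff a single rule expands every template to a model of $\Psi$. One direction is clear.

For the other, assume $(\dagger)$ and take a template $H$. Apply the Ne\v{s}et\v{r}il--R\"odl theorem, with $q$ the largest arity of a new symbol and $K$ the number of isomorphism types of expanded structures of size at most $q$. We may assume that $H^*$ is a template. Indeed, we can delete the elements that are not in exactly one sort and the edges that do not join the proper sorts, and then reorder by sorts while keeping the order within each. None of this affects the substructures isomorphic to $H$.

Expand $H^*$ to a model of $\Psi$, and colour each subset of size at most $q$ by its isomorphism type in the expansion. We obtain a substructure isomorphic to $H$ on which the new relations depend only on quantifier-free types, and so are given by a rule. It satisfies $\Psi$, because $\Psi$ is universal. Thus for every template some rule works. If each rule failed on some template, all rules would fail on the disjoint union of these templates. This proves the claim.

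Finally, if a rule fails on a template, it fails on the subtemplate induced by a counterexample to $\Psi$ together with one element of each sort. So it suffices to test finitely many rules on finitely many templates. \qed
\end{proof}

In the following examples $m=1$.

\begin{example}
Every logic contained in GL, Grz or KTB has $\rk_L(d)=d$. Let $w$ consist of $d-1$ stars and take the tree of walks of $H_{d,n}$. Its transitive, reflexive-transitive and reflexive-symmetric closures are frames for GL, Grz and KTB respectively. None of these closures adds an edge from a level of the tree to the next one, so the realization survives and Lemma~\ref{lem:upper} applies. In particular, for K, T, K4 and S4 the best dependence on $v$ at depth $d$ is $\exp_{d+1}(\Theta(v))$, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.
\end{example}

\begin{example}
Fix $c\ge1$ and consider the transitive frames in which no state has more than $c$ pairwise incomparable successors. Suppose that $n_i$ different $i$-types occur among the successors of a state. Pick one successor of each $(i+1)$-type and cover them by $c$ chains, using Dilworth's theorem. Along a chain the sets of accessible $i$-types are nested, so at most $n_i+1$ such sets occur. Hence $n_{i+1}\le2^vc(n_i+1)$, which gives $\Delta_L(v,d)\le(2^{v+1}c)^d$ and $N_L(v,d)\le\exp_2(O(vd^2))$. The logic of these frames and all its extensions, among them S4.3 and S5, therefore have rank at most $1$ and elementary kernels.
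\end{example}

\begin{example}
The rank can grow with any real slope $\alpha\in[0,1]$. Consider the trees in which a node on level $i$ may have more than one child only if $\lfloor(i+1)\alpha\rfloor>\lfloor i\alpha\rfloor$. If $n$ types are possible for the children of a node, then $2^{v+n}$ are possible for the node on a branching level, and $2^v(n+1)$ on any other level. The largest number of branching levels among $d$ consecutive levels is $\lceil\alpha d\rceil$. By Theorem~\ref{thm:gap}, the logic of these trees has rank $\lceil\alpha d\rceil$.
\end{example}

\begin{example}
A high rank does not require large models. Consider the frames with levels $W_0,W_1,\dots$, where edges lead only from $W_i$ to $W_{i+1}$, and where for each odd $i$ the successor sets of the states in $W_i$ form a chain under inclusion.

A satisfiable formula $\phi$ in negation normal form has a model of this kind with $O(|\phi|^3)$ states. To find it, start from a state satisfying $\phi$ and select witnesses for the subformulae $\Diamond\psi$ level by level. Below an odd level one witness per subformula suffices: among the selected states satisfying $\Diamond\psi$, take a witness for the one with the smallest successor set. So we select at most $|\phi|$ states on each even level and at most $|\phi|^2$ on each odd level. In particular, satisfiability is in NP.

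On the other hand, for $w=({*}\,{\le})^j$ the template $H_{j+1,n}$ has a realization by singletons in such a frame, with $o\in W_0$. Hence $\rk_L(d)\ge\lceil d/2\rceil$. By Theorem~\ref{thm:elem}, this logic has no FPT algorithm with elementary parameter dependence unless P=NP.
\end{example}

\section{Conclusions and Open Problems}

The tower that Achilleos, Lampis and Mitsou found for K is one case of a general law. In every normal modal logic, the number of types of a fixed depth is a tower of integer height. Whenever this number is large, the logic admits an iterated binary encoding of numbers that uses the full height. For logics in EXPTIME of positive rank, and under the complexity assumptions stated above, listing types is therefore essentially the best one can do.

Several questions remain. We do not know whether $\mathrm{P}\ne\mathrm{NP}$ suffices for the full equivalence in Theorem~\ref{thm:elem} when the logic is finitely axiomatizable. Theorem~\ref{thm:comp} computes the rank one depth at a time, and it leaves open whether boundedness of the rank is decidable, for instance for Horn conditions. It would also be interesting to classify the dependence on $d$ when $v$ is a constant. Finally, our proof uses the fact that the modalities are unary, and we do not know whether the gap theorem extends to polyadic modalities.

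\end{document}
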